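# Minimax Estimation of Residual Covariance in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y=f(X)+R$, where $f:\mathbb R^m\to\mathbb R^n$ is Lipschitz, $X$ has a bounded density on the unit cube, and $R$ is sub-Gaussian and independent of $X$. We find the minimax risk for estimating the covariance of $R$ from $N$ observations, for all $N$, $n$ and Lipschitz constants and in every unitarily invariant norm, up to factors that depend only on $m$ and the density bound. The optimum is attained by thresholding the eigenvalues of differences between close-pair estimates. In each Schatten norm with $1<p<\infty$ there are regimes where all estimators quadratic in the responses, including the usual difference-based ones, miss it by a power of $n$.

**Keywords:** nonparametric regression, residual covariance, difference-based methods, minimax lower bounds

## 1. Introduction

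When many responses are recorded against a few explanatory variables, their joint variation has two sources, a common trend and correlated noise. We write

$$Y=f(X)+R,\qquad X\in\mathbb R^m,\quad Y\in\mathbb R^n \tag{1.1}$$

and ask how well $\Sigma=\mathcal E(RR^T)$ can be recovered from $N$ observations when $f$ is known only to have Lipschitz constant $b$.

Evans & Jones (2008) estimate $\Sigma$ by averaging products of nearest neighbour differences. They sort these products by neighbour distance, average the first $M$, and ask how $M$ should be chosen. For a scalar response they bound the error by $\mathcal O(N^{-1/m})+\mathcal O_P(N^{-1/2})$. They give no lower bound and do not consider the dependence on $n$.

We determine how far their covariance estimator can be improved. Suppose that $X$ has a bounded density on the unit cube and that the noise is sub-Gaussian with unit scale. If $n\le N$ and $\omega=b^{2m/(m+4)}(n/N^2)^{2/(m+4)}\le1$, the minimax risk in the Schatten $p$-norm has order

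$$n^{1/p}\sqrt{n/N}+\omega\, n^{\max\{0,\;1/p-m/(m+4)\}} \tag{1.2}$$

Corollary 4.5 gives the answer for all $N,n,b$ and all unitarily invariant norms. One estimator attains it in all these norms, and needs no knowledge of $b$ when $n\ge\log N$. In effect it chooses a different $M$ for each direction in response space. Some such nonlinear step is unavoidable: estimators that are quadratic in the responses can lose a power of $n$, whatever weights are computed from the explanatory points (Theorem 5.1).

Earlier work deals mainly with $n=1$. Difference-based estimation goes back to von Neumann (1941), and Munk *et al.* (2005) study its bias when $m>1$. Robins *et al.* (2008) showed that unusually close pairs in a random design improve the rate, which for Lipschitz functions is $N^{-1/2}+N^{-4/(m+4)}$. Shen *et al.* (2020) proved a matching lower bound using sampling densities with gaps. Aronow & Lopatto (2026) proved one for densities bounded below, in a model where the noise law may vary with $X$. They and Dobriban *et al.* (2026) also treat smoother functions. For vector responses, noise covariance has been studied in multi-task kernel regression (Solnon *et al.* 2012), linear models (Tan *et al.* 2022) and high-frequency data (Chang *et al.* 2018). We know of no earlier minimax result for (1.1) with growing $n$.

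Our lower bound follows Wang *et al.* (2008) and Shen *et al.* (2020) in hiding part of the noise inside a random regression function. To do this for every $b$ and every bounded density, we construct a Lipschitz random field whose marginals are exactly Gaussian, and prove an entropy bound for it that holds on any set of points. Our estimator borrows from wavelet thresholding (Donoho & Johnstone 1995) and singular value thresholding (Bunea *et al.* 2011). Minimax rates in general unitarily invariant norms were studied for other models by Ma & Wu (2015).

### (a) Notation and Conditions

We observe $(X_i,Y_i)$ for $1\le i\le N$, and write $\mathcal X=(X_1,\dots,X_N)$. Our conditions are as follows.

- **C.1** $\|f(x)-f(x')\|\le b\|x-x'\|$ for all $x,x'\in\mathbb R^m$, in the Euclidean norms.
- **C.2** The $X_i$ are independent with a common distribution $\Phi$ on $[0,1]^m$, whose density is at most $a$.
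- **C.3** The $R_i$ are independent with a common distribution $\Psi$, and $\mathcal E(e^{u^TR})\le e^{\|u\|^2/2}$ for all $u\in\mathbb R^n$.
- **C.4** The noise sample is independent of $\mathcal X$.

Condition C.3 gives $\mathcal E(R)=0$ and $0\preceq\Sigma\preceq I$. It is stronger than the moment condition of Evans & Jones (2008), whereas C.2 is weaker than their density condition, up to a translation. Our lower bounds use only Gaussian noise, so they apply in their setting too. The letters $c,C$ denote positive constants that depend only on $m$ and $a$, and $\asymp$ denotes equality up to such constants.

For a matrix $A$, let $s_1(A)\ge s_2(A)\ge\cdots$ be its singular values, $\|A\|$ its operator norm and $\|A\|_p$ its Schatten $p$-norm. Let $\operatorname{rk}_t(A)$ be the number of singular values exceeding $t$. By Weyl's inequalities, $\operatorname{rk}_t$ is increasing on positive semidefinite matrices and

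$$\operatorname{rk}_{s+t}(A+B)\le\operatorname{rk}_s(A)+\operatorname{rk}_t(B) \tag{1.3}$$

Let $\|\cdot\|_\circ$ be any unitarily invariant norm on $n\times n$ matrices, scaled so that projections of rank one have norm one. Put $\nu=\|I\|_\circ\le n$, and for a vector $v$ write $\|v\|_\circ=\|\operatorname{diag}(v)\|_\circ$. We use Ky Fan's dominance theorem (Bhatia 1997, ch. IV): if $v,w$ are non-negative and decreasing, and each partial sum of $v$ is at most that of $w$, then $\|v\|_\circ\le\|w\|_\circ$. In particular,

$$\|A\|\le\|A\|_\circ\le\min\{\|A\|_1,\nu\|A\|\},\qquad \|A\|_1\le (n/\nu)\|A\|_\circ \tag{1.4}$$

### (b) Optimal estimators

Fix $\Phi$, and let $\mathcal P(b)$ be the set of pairs $(f,\Psi)$ satisfying C.1 and C.3. The minimax risk is

$$\mathcal R(b)=\inf_{\hat\Sigma}\ \sup_{\mathcal P(b)}\ \mathcal E\|\hat\Sigma-\Sigma\|_\circ$$

where $\hat\Sigma$ may depend on $\Phi$, $b$ and the norm. Put $\alpha=m/(m+4)$, and for $g\ge0$ define

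$$\omega(g)=g^{\alpha}\Big(\frac{n}{N^2}\Big)^{2/(m+4)},\qquad \rho(g)=\min\Big\{1,\ \max\big\{\sqrt{n/N},\ \omega(g)\big\}\Big\} \tag{1.5}$$

We shall prove that $\mathcal R(b)\asymp\psi(b^2)$, where

$$\psi(t)=\max\Big\{\big\|(\rho(g_1),\dots,\rho(g_n))\big\|_\circ:\ g_k\ge0,\ \sum_k g_k\le t\Big\} \tag{1.6}$$

Informally, the squared Lipschitz constant is shared among $n$ orthogonal directions, and a direction with share $g$ contributes an error $\rho(g)$. Note that $\psi(t)\ge\max\{\rho(t),\nu\rho(0)\}$, and that $\psi(st)\le s\psi(t)$ for $s\ge1$. For $\lambda,h>0$ we also have

$$\omega(\lambda/h^2)=\lambda\Big(\frac{n}{\lambda^2N^2h^m}\Big)^{2/(m+4)} \tag{1.7}$$

## 2. Thresholded Differences

Remove the two closest points from $\mathcal X$, then the two closest of those remaining, and so on. Let $(i_\ell,i'_\ell)$ be the indices of the $\ell$th pair and $\delta_\ell$ its length. Define

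$$\Gamma_M=\frac1{2M}\sum_{\ell=1}^M(Y_{i_\ell}-Y_{i'_\ell})(Y_{i_\ell}-Y_{i'_\ell})^T \tag{2.1}$$

This is a version of the sorted sequence of Evans & Jones (2008) in which the terms are independent given $\mathcal X$.

If $N<4n$ then $\rho\ge1/2$, so the estimator $0$ has risk at most $\nu\le2\psi(b^2)$. For the rest of this section and in §3 we assume $N\ge4n$. Let $K$ be the largest integer with $4^Kn\le N/4$, and for $0\le j\le K$ put

$$M_j=4^jn,\qquad \epsilon_j=2^{-j},\qquad h_j=(M_j/N^2)^{1/m},\qquad \theta_j=\epsilon_j/h_j^2$$

Then $\epsilon_j=\sqrt{n/M_j}$, $\epsilon_K\le4\rho(0)$ and $\theta_{j+1}\le\theta_j/2$. By (1.7), $\omega(\theta_j)=\epsilon_j$.

For a symmetric matrix $A$, let $T_t(A)$ be the result of setting to zero every eigenvalue of modulus at most $t$. Let $\Pi(A)$ be the result of moving every eigenvalue to the nearest point of $[0,1]$. For $0\le J\le K$ we propose the estimator

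$$\hat\Sigma_J=\Pi(S),\qquad S=\Gamma_{M_K}+\sum_{j=J}^{K-1}T_{2\kappa\epsilon_j}\big(\Gamma_{M_j}-\Gamma_{M_{j+1}}\big) \tag{2.2}$$

where $\kappa\ge1$ is the absolute constant of Lemma 3.1. Without thresholding, $S$ would equal $\Gamma_{M_J}$. With it, we pass to fewer and closer pairs only in those directions where doing so changes the estimate by more than the statistical error.

## 3. Upper Bounds

Let $d_\ell=f(X_{i_\ell})-f(X_{i'_\ell})$. The conditional bias of $\Gamma_{M_j}$, and the number of directions in which it is significant, are

$$B_j=\frac1{2M_j}\sum_{\ell=1}^{M_j}d_\ell d_\ell^T,\qquad k_j=\operatorname{rk}_{\epsilon_j}(B_j)$$

The first two results are conditional on $\mathcal X$, and place no restriction on $f$ or on the explanatory points.

**Lemma 3.1.** *Subject to C.3 and C.4, we can write $\Gamma_{M_j}=\Sigma+L_j+E_j$, where $L_j$ and $E_j$ are symmetric, $\operatorname{rank}L_j\le2k_j$, and for an absolute constant $\kappa\ge1$,*

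$$\Pr(\|E_j\|>\kappa t\epsilon_j\mid\mathcal X)\le e^{-tn}\qquad(t\ge1)$$

*Proof.* Write $M=M_j$. Let $D$ and $Z$ be the $M\times n$ matrices with rows $d_\ell^T/\sqrt{2M}$ and $(R_{i_\ell}-R_{i'_\ell})^T/\sqrt{2M}$, so that $\Gamma_M=(D+Z)^T(D+Z)$.

Fix an $M\times n$ matrix $V$ with $\|V\|\le1$, and unit vectors $u,v$. Then $u^TV^TZv$ is sub-Gaussian with variance parameter $1/M$, and $u^T(Z^TZ-\Sigma)u$ is an average of $M$ independent centred sub-exponential variables. Apply Bernstein's inequality and a union bound over a $1/4$-net of the sphere with at most $9^n$ points (Vershynin 2018, chs 2 and 4). Since $n\le M$, this gives, with $C$ absolute,

$$\Pr\big(\|V^TZ\|+\|Z^TZ-\Sigma\|>Ct\epsilon_j\mid\mathcal X\big)\le e^{-tn}\qquad(t\ge1) \tag{3.1}$$

Because $B_j=D^TD$, we can write $D=D_1+D_2$ with $\operatorname{rank}D_1=k_j$ and $\|D_2\|^2\le\epsilon_j\le1$. Take

$$L_j=D_1^T(D+Z)+(D_2+Z)^TD_1,\qquad E_j=(D_2+Z)^T(D_2+Z)-\Sigma$$

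Then $\|E_j\|\le\epsilon_j+2\|D_2^TZ\|+\|Z^TZ-\Sigma\|$, and (3.1) applies. $\square$

**Theorem 3.2.** *Subject to C.3 and C.4, there is a random variable $\xi\ge0$ with $\mathcal E(\xi\mid\mathcal X)\le4\kappa\epsilon_Je^{-n}$ such that, for all $J\le j\le K$,*

$$s_k(\hat\Sigma_J-\Sigma)\le18\kappa\epsilon_j+34\xi\qquad\text{whenever}\quad k>16r_j,\quad r_j=k_J+\dots+k_j \tag{3.2}$$

*Proof.* Let $\xi_j=\|E_j\|\mathbf 1\{\|E_j\|>\kappa\epsilon_j\}$ and $\xi=\sum_{j=J}^K\xi_j$. Lemma 3.1 gives $\mathcal E(\xi_j\mid\mathcal X)\le2\kappa\epsilon_je^{-n}$, and hence the bound on $\xi$. Put

$$\Delta_i=T_{2\kappa\epsilon_i}(\Gamma_{M_i}-\Gamma_{M_{i+1}})-(L_i-L_{i+1})$$

so that $\|\Delta_i\|\le2\kappa\epsilon_i+\|E_i-E_{i+1}\|$ and

$$S-\Sigma=E_K+L_J+\sum_{i=J}^{K-1}\Delta_i \tag{3.3}$$

Call $i$ good if $\xi_i=\xi_{i+1}=0$. In that case $\|E_i-E_{i+1}\|\le2\kappa\epsilon_i$, so by (1.3) the thresholded matrix has rank at most that of $L_i-L_{i+1}$. Thus $\operatorname{rank}\Delta_i\le4(k_i+k_{i+1})$ and $\|\Delta_i\|\le4\kappa\epsilon_i$. If $i$ is not good, then $\xi_i+\xi_{i+1}>\kappa\epsilon_i/2$ and so $\|\Delta_i\|\le8(\xi_i+\xi_{i+1})$.

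In (3.3), the matrix $L_J$ and the good terms with $i<j$ have total rank at most $8r_j$. The other terms have total norm at most $t=9\kappa\epsilon_j+17\xi$. Hence $\operatorname{rk}_t(S-\Sigma)\le8r_j$.

Finally, $S-I\preceq S-\Sigma\preceq S$. Counting the eigenvalues of $S$ above $1+t$ and below $-t$ therefore gives $\operatorname{rk}_t(S-\Pi(S))\le\operatorname{rk}_t(S-\Sigma)$. By (1.3), $\operatorname{rk}_{2t}(\hat\Sigma_J-\Sigma)\le16r_j$. $\square$

It remains to bound the $k_j$. Put $C_1=2\sqrt m\,500^{1/m}$.

**Lemma 3.3.** *Subject to C.2, $\Pr\big(\delta_M>C_1(M/N^2)^{1/m}\big)\le2e^{-M}$ for $1\le M\le N/4$.*

*Proof.* For $Q\ge1$, divide $[0,1]^m$ into at most $Q$ cubes of diameter at most $2\sqrt m\,Q^{-1/m}$. If $\delta_M$ exceeds this bound, the points left after removing $M-1$ pairs lie in distinct cubes. When $M\ge N/250$ we take $Q=N/2$, and this is impossible because more than $N/2$ points are left.

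Otherwise take $Q=N^2/(250M)>N$, and subdivide the cubes into at most $2Q$ cells of probability at most $2/N$. Let $V$ count the cells containing two or more points. Each such cell must contain a removed point, so it suffices to bound $\Pr(V<2M)$.

Let $V'$ be the same count for a sample whose size is Poisson with mean $N/2$. That size is at most $N$ with probability at least $1/2$, so $\Pr(V<2M)\le2\Pr(V'<2M)$. The cell occupancies are now independent, with means $\mu\le1$ that sum to $N/2$. Each cell contributes to $V'$ with probability at least $\mu^2/(2e)$, so $\mathcal E(V')\ge N^2/(16eQ)>5M$. Hence

$$\Pr(V'<2M)\le e^{2M}\mathcal E(e^{-V'})\le\exp\big(2M-5(1-e^{-1})M\big)\le e^{-M}\qquad\square$$

**Lemma 3.4.** *Subject to C.1 and C.2,*

$$\mathcal E\Big(\sum_{j=0}^K\theta_jk_j\mathbf 1\{\delta_{M_j}\le C_1h_j\}\Big)\le Cb^2$$

*Proof.* When $\delta_{M_j}\le C_1h_j$ we have $B_j\preceq U_j$, where

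$$U_j=\frac1{2M_j}\sum_{i<i'}\mathbf 1\{\|X_i-X_{i'}\|\le C_1h_j\}\,\big(f(X_i)-f(X_{i'})\big)\big(f(X_i)-f(X_{i'})\big)^T$$

Let $f'$ be the Jacobian of $f$ and put $G=\int_{[0,1]^m}f'f'^T\,dx$, so that $\operatorname{tr}G\le mb^2$. Integration along segments and the Cauchy–Schwarz inequality give, for all $u$ and $v$,

$$\int_{x,\,x+v\in[0,1]^m}\big(u^T(f(x+v)-f(x))\big)^2dx\le\|v\|^2u^TGu$$

Integrating over $\|v\|\le C_1h_j$ and using $N^2h_j^m=M_j$, we obtain $\mathcal E(U_j)\preceq Ch_j^2G$. The same $G$ serves at every level, so summing a geometric series for each of its eigenvalues gives

$$\sum_j\theta_j\operatorname{rk}_{\epsilon_j/2}(\mathcal EU_j)\le\sum_j\theta_j\operatorname{rk}_{c\theta_j}(G)\le C\operatorname{tr}G\le Cb^2 \tag{3.4}$$

Each summand of $U_j$ has Frobenius norm at most $Cb^2h_j^2$, and a ball of radius $C_1h_j$ has probability at most $\pi=CM_j/N^2$. Summands with disjoint indices are independent, so

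$$\mathcal E\|U_j-\mathcal EU_j\|_2^2\le\frac{Cb^4h_j^4}{M_j^2}(N^2\pi+N^3\pi^2)\le\frac{Cb^4h_j^4}{n}$$

Since $\operatorname{rk}_t(A)\le\min\{n,\|A\|_2^2/t^2\}$, it follows that

$$\sum_j\theta_j\,\mathcal E\operatorname{rk}_{\epsilon_j/2}(U_j-\mathcal EU_j)\le\sum_j\min\Big\{n\theta_j,\frac{Cb^4}{n\theta_j}\Big\}\le Cb^2 \tag{3.5}$$

The lemma follows from (1.3), (3.4) and (3.5). $\square$

Let $J(b)$ be the largest $j\le K$ with $\theta_j\ge C_1^2b^2$, or zero if there is none.

**Theorem 3.5.** *Subject to C.1 – C.4, the bound*

$$\mathcal E\|\hat\Sigma_J-\Sigma\|_\circ\le C\psi(b^2)$$

*holds in every unitarily invariant norm if $J=J(b)$. It also holds if $J=0$ and $n\ge\log N$.*

*Proof.* Take any $J\le J(b)$, and let $\Omega$ be the event that $\delta_{M_j}\le C_1h_j$ for all $j\ge J$. By Lemma 3.3, $\Pr(\Omega^c)\le C\epsilon_Je^{-n}$. The loss never exceeds $\nu$, because $\|\hat\Sigma_J-\Sigma\|\le1$.

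Suppose that $\Omega$ occurs. If $J\ge1$ then $\|B_J\|\le C_1^2b^2h_J^2\le\epsilon_J$, so $k_J=0$. For $1\le k\le n$, let $j(k)$ be the least $j\in[J,K]$ with $k\le16r_j$ and put $g_k=\theta_{j(k)}$. If there is no such $j$, put $g_k=0$. We claim that

$$s_k(\hat\Sigma_J-\Sigma)\le C\rho(g_k)+34\xi$$

If $j(k)$ does not exist, this is (3.2) with $j=K$. If $j(k)>J$, it is (3.2) with $j=j(k)-1$. If $j(k)=J$ then $k_J>0$, so $J=0$ and $\rho(g_k)=1$. This proves the claim.

Moreover $\sum_kg_k\le16\sum_j\theta_jr_j\le32\Theta$, where $\Theta=\sum_{j\ge J}\theta_jk_j$. On $\Omega$ the loss is therefore at most $C\psi(32\Theta)+34\nu\xi$. If $b=0$ then $\Theta=0$, and otherwise $\psi(32\Theta)\le(1+32\Theta/b^2)\psi(b^2)$. By Lemma 3.4,

$$\mathcal E\|\hat\Sigma_J-\Sigma\|_\circ\le C\psi(b^2)+C\nu\epsilon_Je^{-n}$$

If $J=J(b)$, then either $J=K$ or $\theta_{J+1}<C_1^2b^2$. In both cases $\epsilon_J\le C\rho(b^2)\le C\psi(b^2)$, and $\nu e^{-n}\le1$. If instead $J=0$ and $n\ge\log N$, then $\nu e^{-n}\le\nu\rho(0)\le\psi(b^2)$. $\square$

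## 4. Lower Bounds

### (a) A Lipschitz field that imitates Gaussian noise

We need a random regression function which, together with the noise, makes each single response exactly standard Gaussian. A bounded function cannot do this, and a stationary Gaussian field has no deterministic Lipschitz constant. We use instead a moving maximum of cones. Such fields are familiar in extreme value theory (Schlather 2002), and their mixing properties are studied by Dombry & Eyi-Minko (2012).

**Lemma 4.1.** *There is a random function $F:\mathbb R^m\to\mathbb R$ with the following properties.*

1. *Almost surely, $F$ has Lipschitz constant at most $3$.*
2. *$F(x)$ is standard Gaussian for every $x$.*
3. *If $y_1,\dots,y_k$ lie at distance at least $d$ from $x$, the joint law of $F(x)$ and $(F(y_1),\dots,F(y_k))$ is within $Ce^{-cd}$ in total variation of the product of the two marginal laws.*

*Proof.* Take a Poisson process of points $(p,t)\in\mathbb R^m\times\mathbb R$ with intensity $c_me^{-t}\,dp\,dt$, where $c_m\int e^{-\|p\|}dp=1$. Put

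$$\zeta(x)=\sup_{(p,t)}\big(t-\|x-p\|\big)$$

Then $\Pr(\zeta(x)\le w)=\exp(-e^{-w})$, and $\zeta$ is almost surely finite with Lipschitz constant $1$. If $\zeta'$ is an independent copy, $\zeta(x)-\zeta'(x)$ has the standard logistic law.

Let $\chi$ be the increasing map that carries this law to the standard Gaussian law, whose density we denote by $\varphi$. At a point with $\chi(w)=z$ and logistic distribution function equal to $q$, Mills' ratio gives $\chi'(w)=q(1-q)/\varphi(z)\le\sqrt{\pi/2}$. Hence $F=\chi(\zeta-\zeta')$ satisfies 1 and 2.

For 3 we may take $x=0$ and $d\ge1$. Call a Poisson point inner if $\|p\|<d/2$, and outer otherwise. Each of the following fails with probability at most $Ce^{-cd}$.

- The supremum defining $\zeta(0)$ is attained at an inner point. Indeed, the maximising location has density $c_me^{-\|p\|}$.
- All inner points have $t\le d/4$. The expected number of exceptions is at most $Cd^me^{-d/4}$.
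- $\zeta(y)>-\|y\|/4$ whenever $\|y\|\ge d$. Otherwise some $z\in\mathbb Z^m$ with $\|z\|\ge d-\sqrt m$ has $\zeta(z)\le2\sqrt m-\|z\|/4$, and we sum these doubly exponential tail probabilities.

When the second statement holds, inner points contribute at most $3d/4-\|y\|\le-\|y\|/4$ to $\zeta(y)$ for $\|y\|\ge d$. So when all three hold for both $\zeta$ and $\zeta'$, the value $F(0)$ is computed from inner points alone and the $F(y_i)$ from outer points alone. These two sets of points are independent, which proves 3. $\square$

**Lemma 4.2.** *Let $A$ and $B$ be real random variables with finite fourth moments, and let $\mathcal G$ be a $\sigma$-field. Let $Z$ be standard Gaussian and independent of $(A,B,\mathcal G)$, and put $Y=\sqrt s\,B+Z$. Then*

$$\mathcal E\big(\mathcal E(A\mid\mathcal G,Y)-\mathcal E(A\mid\mathcal G)\big)^2\le16s\big(\mathcal E(A^4)\,\mathcal E(B^4)\big)^{1/2}$$

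*Proof.* Work conditionally on $\mathcal G$. Let $\bar A$ be $A$ minus its mean, let $B'$ be a copy of $B$ independent of $(A,B)$, and write $\varphi_B=\varphi(y-\sqrt sB)$. The density of $Y$ is $p(y)=\mathcal E(\varphi_B)$, and the quantity to be bounded is $\int q^2/p$, where

$$q(y)=\mathcal E(\bar A\varphi_B)=\mathcal E\big(\bar A(\varphi_B-\varphi_{B'})\big)$$

By the Cauchy–Schwarz inequality, $q^2\le4p\,\mathcal E\big(\bar A^2(\sqrt{\varphi_B}-\sqrt{\varphi_{B'}})^2\big)$. Also

$$\int(\sqrt{\varphi_B}-\sqrt{\varphi_{B'}})^2dy=2\big(1-e^{-s(B-B')^2/8}\big)\le s(B-B')^2/4$$

Hence $\int q^2/p\le s\,\mathcal E\big(\bar A^2(B-B')^2\big)$. Average over $\mathcal G$ and apply the Cauchy–Schwarz inequality once more. $\square$

Let $\gamma$ be the standard Gaussian law on $\mathbb R^N$, and let $\mathrm{KL}$ denote relative entropy.

**Lemma 4.3.** *Fix $x_1,\dots,x_N\in\mathbb R^m$ and $0<\lambda\le1/2$. Let $P$ be the law of the vector $Y$ with entries $Y_i=\sqrt\lambda F(x_i)+\sqrt{1-\lambda}\,Z_i$, where $Z\sim\gamma$ is independent of $F$. Then*

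$$\mathrm{KL}(P\|\gamma)\le C\lambda^2\sum_{i\ne j}e^{-c\|x_i-x_j\|}$$

*Proof.* Write $F_i=F(x_i)$ and $V_i=\sqrt{1-\lambda}\,F_i-\sqrt\lambda\,Z_i$. As $(F_i,Z_i)$ is standard bivariate Gaussian, $V_i$ is standard Gaussian and independent of $Y_i$. Differentiating the density of $Y$ gives

$$\partial_i\log\frac{dP}{d\gamma}(Y)=Y_i-\frac{\mathcal E(Z_i\mid Y)}{\sqrt{1-\lambda}}=\sqrt{\frac{\lambda}{1-\lambda}}\;\mathcal E(V_i\mid Y)$$

The logarithmic Sobolev inequality (Gross 1975) states that $\mathrm{KL}(P\|\gamma)\le\frac12\int\|\nabla\log(dP/d\gamma)\|^2dP$. Hence

$$\mathrm{KL}(P\|\gamma)\le\lambda\sum_i\mathcal E\big(\mathcal E(V_i\mid Y)^2\big) \tag{4.1}$$

Fix $i$, and list the other indices as $j_1,j_2,\dots$ in order of *decreasing* distance from $x_i$. Let $\mathcal G_k$ be generated by $Y_i,Y_{j_1},\dots,Y_{j_k}$. The martingale $\mathcal E(V_i\mid\mathcal G_k)$ starts at zero and ends at $\mathcal E(V_i\mid Y)$. To bound its $k$th increment, put $d=\|x_i-x_{j_k}\|$ and

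$$A=\mathcal E(V_i\mid Y_i,F_{j_1},\dots,F_{j_k})$$

Conditioning also on $Z_{j_1},\dots,Z_{j_k}$ leaves $A$ unchanged, so the increment equals $\mathcal E(A\mid\mathcal G_k)-\mathcal E(A\mid\mathcal G_{k-1})$. By Lemma 4.2 with $s=\lambda/(1-\lambda)$, its mean square is at most $C\lambda\,\mathcal E(A^4)^{1/2}$.

Now $\mathcal E|A|=\mathcal E(V_i\operatorname{sgn}A)$, and $\operatorname{sgn}A$ is a function of $Y_i,F_{j_1},\dots,F_{j_k}$. The expectation of $V_i$ times this function would vanish if $F_i$ were independent of $(F_{j_1},\dots,F_{j_k})$. All these points lie at distance at least $d$ from $x_i$, so by Lemma 4.1 the true law can be coupled to the independent one with failure probability at most $Ce^{-cd}$. The Cauchy–Schwarz inequality then gives $\mathcal E|A|\le Ce^{-cd}$, and so

$$\mathcal E(A^4)\le\big(\mathcal E|A|\;\mathcal E|V_i|^7\big)^{1/2}\le Ce^{-cd}$$

Summing the mean squares of the increments and substituting in (4.1) completes the proof. $\square$

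If $P_{\mathcal X}$ denotes this law at the points $x_i=X_i/h$, then C.2 gives

$$\mathcal E\,\mathrm{KL}(P_{\mathcal X}\|\gamma)\le C\lambda^2N^2h^m\qquad(h>0) \tag{4.2}$$

### (b) The minimax risk

We use two standard results. The first is Fano's inequality in the form

$$P(\mathcal A)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(\mathcal A))} \tag{4.3}$$

for any event $\mathcal A$. The second is concentration of Haar measure (Meckes 2019, ch. 5). For $d\ge3$, a function on $SO(d)$ that is $1$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-cdt^2}$, where $c$ is absolute.

**Theorem 4.4.** *For every $\Phi$ satisfying C.2, all $N,n\ge1$ and $b\ge0$, and every unitarily invariant norm,*

$$\mathcal R(b)\ge c\,\psi(b^2)$$

*The bound remains true if the noise is known to be Gaussian.*

*Proof.* Let $n_0\ge64$ be a large absolute constant and $c_0\le1$ a small constant, both fixed below. Define $h(\lambda)$ by $\lambda^2N^2h(\lambda)^m=c_0n$, and put $c_1=c_0^{2/m}/9$. By (1.7),

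$$\lambda\le\omega(c_1g)\quad\Longrightarrow\quad9\lambda/h(\lambda)^2\le g \tag{4.4}$$

Suppose first that $n\ge n_0$, and put $n'=\lfloor n/32\rfloor$. Let $g_1\ge\dots\ge g_n\ge0$ have sum at most $b^2$. For $k\le n'$, let $\lambda_k$ be the largest power of $1/2$ not exceeding $\min\{1/2,\omega(c_1g_k)\}$, omitting any $k$ with $g_k=0$.

Let $o_1,\dots,o_n$ be the columns of a Haar orthogonal matrix and let $F_1,F_2,\dots$ be copies of $F$, all independent of each other and of $\mathcal X$. Our prior is

$$f(x)=\sum_{k\le n'}\sqrt{\lambda_k}\,F_k\big(x/h(\lambda_k)\big)\,o_k,\qquad \Psi=N(0,\Sigma),\qquad\Sigma=I-\sum_{k\le n'}\lambda_ko_ko_k^T \tag{4.5}$$

By (4.4) and the orthogonality of the $o_k$, this pair belongs to $\mathcal P(b)$.

Group the indices into blocks on which $\lambda_k$ is constant. We claim that for any estimator, and any block of size $r$ and value $\lambda$,

$$\mathcal E\,s_k(\hat\Sigma-\Sigma)\ge\lambda/8\qquad\text{for }k\le\lceil r/4\rceil \tag{4.6}$$

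where the expectation includes the prior.

To prove this, condition on the columns and fields of all the other blocks. The columns of our block form a uniform $r$-frame $U$ in the orthogonal complement $\mathcal V$ of those columns, and $\dim\mathcal V\ge31n/32$. The compression of $\hat\Sigma-\Sigma$ to $\mathcal V$ has the form $\lambda(UU^T-A)$, where $A$ is a function of the data.

Let $P$ be the joint law of $U$ and the data. Let $Q$ be the law obtained by replacing the $\mathcal V$-components of the responses with independent standard Gaussian vectors. Under $Q$, the frame $U$ is independent of the data. Under $P$, given $U$ and $\mathcal X$, the response coordinates along the columns of $U$ are $r$ independent vectors with law $P_{\mathcal X}$. The remaining coordinates are independent of these and have the same law as under $Q$. By (4.2),

$$\mathrm{KL}(P\|Q)\le Cc_0rn \tag{4.7}$$

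Let $\mathcal A$ be the event $\operatorname{rk}_{1/4}(UU^T-A)<r/4$. Fix $A$, and suppose that two independent frames $U,U'$ both satisfy this inequality. Then $\operatorname{rk}_{1/2}(UU^T-U'U'^T)<r/2$. Hence the range of $U$ contains a subspace of dimension greater than $r/2$ on which $\|v-U'U'^Tv\|\le\|v\|/2$, and so $\|U'^TU\|_2^2\ge3r/8$. On the other hand,

$$\mathcal E\|U'^TU\|_2^2=r^2/\dim\mathcal V\le r/31$$

Concentration of Haar measure now gives $Q(\mathcal A)\le e^{-c_2rn}$, with $c_2$ absolute. By (4.3) and (4.7), $P(\mathcal A)\le1/2$ if $n_0$ is large enough and $c_0$ small enough. Compression does not increase singular values, so (4.6) follows.

Let the blocks have values $\lambda^{(j)}$ and sizes $r^{(j)}$, and let $\mathbf 1_r$ be the indicator vector of $\{1,\dots,r\}$. The values are distinct powers of $1/2$, so any sum of them is at most twice its largest term. By Jensen's inequality and (4.6),

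$$\mathcal E\|\hat\Sigma-\Sigma\|_\circ\ge\frac1{16}\Big\|\sum_j\lambda^{(j)}\mathbf 1_{\lceil r^{(j)}/4\rceil}\Big\|_\circ\ge\frac1{64}\Big\|\sum_j\lambda^{(j)}\mathbf 1_{r^{(j)}}\Big\|_\circ\ge\frac1{64}\big\|(\lambda_k)_{k\le n'}\big\|_\circ$$

The second step holds because repeating each entry of a vector four times multiplies its norm by at most four. The third is Ky Fan dominance. Since $n'\ge n/64$ and the $g_k$ decrease, we obtain

$$\mathcal R(b)\ge c\,\big\|(\min\{1,\omega(g_k)\})_{k\le n}\big\|_\circ \tag{4.8}$$

Next take $f=0$ and $\Sigma=I-\lambda UU^T$, with a single block of size $r=n'$ and $\lambda=\min\{1/2,\sqrt{c_0n/N}\}$. Now $\mathrm{KL}(P\|Q)=\frac12Nr(-\lambda-\log(1-\lambda))\le c_0rn$, so the same argument gives $\mathcal R(b)\ge c\nu\rho(0)$. Together with (4.8), this proves the theorem for $n\ge n_0$.

If $n<n_0$ then $\psi(b^2)\le n_0\rho(b^2)$. Compare $f=0$, $\Sigma=I$ with the alternative $\Sigma=I-\lambda e_1e_1^T$, choosing either

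$$f=\sqrt\lambda\,F(\cdot/h(\lambda))\,e_1,\quad\lambda=\min\{1/2,\omega(c_1b^2)\}\qquad\text{or}\qquad f=0,\quad\lambda=\min\{1/2,\sqrt{c_0n/N}\}$$

(only the second when $b=0$). In both cases the relative entropy is at most $Cc_0n_0$, which is at most $1/2$ for small $c_0$. By Pinsker's inequality the total variation distance is at most $1/2$. Under one of the two hypotheses the error is therefore at least $\lambda/2$ with probability at least $1/4$. Hence $\mathcal R(b)\ge c\rho(b^2)$, as required. $\square$

**Corollary 4.5.** *Subject to C.1 – C.4, $\mathcal R(b)\asymp\psi(b^2)$ for all $N,n,b$ and every unitarily invariant norm. For the Schatten $p$-norm, $1\le p\le\infty$, this has the order (1.2) whenever $n\le N$ and $\omega(b^2)\le1$.*

*Proof.* Combine Theorems 3.5 and 4.4. For the second statement, the maximum of $\|(g_k^\alpha)\|_p$ subject to $\sum_k g_k\le b^2$ is $b^{2\alpha}n^{\max\{0,1/p-\alpha\}}$. $\square$

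The Schatten rates thus change form at $p=1+4/m$. Below this value the worst regression function spreads its variation over a fixed fraction of all directions, and above it a single direction suffices. Other norms need the many scales in (4.5). For example, in the norm $\sum_kk^{\alpha-1}s_k(A)$ the choice $g_k\propto1/k$ increases the contribution of $\omega$ by a factor of order $(\log n)^{1-\alpha}$ over any choice with equal non-zero shares.

## 5. Practical Considerations

### (a) Quadratic estimators

Call an estimator *quadratic* if it has the form

$$\tilde\Sigma=\sum_{i,j=1}^NW_{ij}\,Y_iY_j^T \tag{5.1}$$

where the real weights $W_{ij}$ are any functions of $\mathcal X$. This class contains the covariance estimator of Evans & Jones (2008), its sorted versions with $M$ chosen from $\mathcal X$, and their linear extrapolations to zero distance. Let $\mathcal R_{\rm quad}(b)$ be the minimax risk within this class.

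**Theorem 5.1.** *Subject to C.1 – C.4, for $N\ge2$ and every unitarily invariant norm,*

$$c\,\nu\min\Big\{\rho(b^2/\nu),\frac1{\log N}\Big\}\le\mathcal R_{\rm quad}(b)\le C\nu\rho(b^2/\nu)$$

*Proof.* Write $\epsilon=\rho(b^2/\nu)$. For the upper bound, the estimator $0$ suffices if $N<4n$ or $\theta_0<b^2/\nu$. Otherwise let $j\le K$ be largest with $\theta_j\ge b^2/\nu$, so that $\epsilon_j\le4\epsilon$. Use $\Gamma_{M_j}$ when $\delta_{M_j}\le C_1h_j$, and $0$ otherwise. By Lemma 3.3, the second case contributes at most $2\nu e^{-M_j}\le2\nu\epsilon_j$.

In the first case $\operatorname{tr}B_j\le C\nu\epsilon_j$. With the notation of Lemma 3.1, write $D=VB_j^{1/2}$ where $\|V\|\le1$. Then

$$\|\Gamma_{M_j}-\Sigma\|_\circ\le\operatorname{tr}B_j+2\|B_j^{1/2}\|_\circ\|V^TZ\|+\nu\|Z^TZ-\Sigma\|$$

Since $\|B_j^{1/2}\|_\circ\le\nu+\operatorname{tr}B_j$, the conditional risk is at most $C\nu\epsilon_j$ by (3.1).

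For the lower bound, Theorem 4.4 covers the case $\epsilon=\rho(0)$. So suppose that $\sqrt{n/N}<\epsilon\le\omega(b^2/\nu)$, and define $h$ by $\epsilon^2N^2h^m=n$. Then $Nh^m\le1$, and $b^2h^2\ge\nu\epsilon$ by (1.7). Let (5.1) have maximum risk $\nu\tau$. We may assume that $W$ is symmetric, because symmetrising $\tilde\Sigma$ does not increase the loss.

First take $f=0$ and standard Gaussian noise, arranged in an $N\times n$ matrix $Z$. The error is $E=Z^TWZ-I$. Put $\tau_{\mathcal X}=\mathcal E(\|E\|_1\mid\mathcal X)/n$. By (1.4) and Jensen's inequality,

$$\mathcal E(\tau_{\mathcal X})\le\tau,\qquad|\operatorname{tr}W-1|\le\tau_{\mathcal X} \tag{5.2}$$

Let $I+H$ be the covariance matrix of $(F(X_i/h))_{i\le N}$ given $\mathcal X$. The matrix $H$ has zero diagonal, and Lemma 4.1 gives $|H_{ij}|\le Ce^{-c\|X_i-X_j\|/h}$. Put $A=Z^THZ$. A Gaussian fourth moment calculation gives

$$\mathcal E\big(\operatorname{tr}(EA)\mid\mathcal X\big)=n(n+1)\operatorname{tr}(WH)$$

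Bernstein's inequality and a net, as in (3.1), give $\mathcal E(\|A\|^2\mid\mathcal X)^{1/2}\le C(\sqrt n\|H\|_2+n\|H\|)$. For Gaussian polynomials of degree two with values in any normed space, the $L^2$ norm is at most an absolute multiple of the $L^1$ norm (de la Peña & Giné 1999, §3.2). Thus $\mathcal E(\|E\|_1^2\mid\mathcal X)^{1/2}\le Cn\tau_{\mathcal X}$. Since $|\operatorname{tr}(EA)|\le\|E\|_1\|A\|$, it follows that

$$|\operatorname{tr}(WH)|\le C\tau_{\mathcal X}\big(\|H\|_2/\sqrt n+\|H\|\big) \tag{5.3}$$

By C.2, $\mathcal E\|H\|_2^2\le CN^2h^m=Cn/\epsilon^2$. Also, for each $i$,

$$\mathcal E\exp\Big(\sum_{j\ne i}e^{-c\|X_i-X_j\|/h}\Big)\le\exp(CNh^m)\le C$$

Bounding $\|H\|$ by its largest absolute row sum therefore gives $\mathcal E\|H\|\le C\log N$. By (5.2), (5.3) and Markov's inequality, with probability at least $1/2$,

$$|\operatorname{tr}(W(I+H))-1|\le C\tau(1/\epsilon+\log N)$$

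Hence either $\tau\ge c\min\{\epsilon,1/\log N\}$, as required, or $\mathcal E|\operatorname{tr}(W(I+H))|\ge1/4$.

In the latter case keep the same noise and take $f=(bh/3)F(\cdot/h)e_1$, which satisfies C.1. Averaging over $F$ and the noise, the mean error given $\mathcal X$ is

$$(\operatorname{tr}W-1)I+\frac{b^2h^2}{9}\operatorname{tr}(W(I+H))\,e_1e_1^T$$

Jensen's inequality and (5.2) give $b^2h^2/36\le2\nu\tau$, so that $\tau\ge\epsilon/72$. $\square$

Consider the Schatten $p$-norm, and suppose that $n\le N$, $\omega(b^2)\le1$ and $\rho(b^2/\nu)\le1/\log N$. Then

$$\mathcal R_{\rm quad}(b)\asymp n^{1/p}\sqrt{n/N}+\omega(b^2)\,n^{(1-\alpha)/p} \tag{5.4}$$

This agrees with (1.2) for $p=1$ and $p=\infty$. For every other $p$, its second term is larger by the factor

$$n^{\min\{(1-\alpha)/p,\ \alpha(1-1/p)\}}$$

The second terms dominate, for instance, when $n\le N^{1/4}$ and $\omega(b^2)=1/\log N$. The gap therefore occurs for every $m$.

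As an example, take the Frobenius norm with $m=5$ and $b^2=n$, a class that includes every function whose coordinates have Lipschitz constant one. For $N^{1/4}\le n\le N^{1/2}$,

$$\mathcal R(b)\asymp nN^{-1/2},\qquad\mathcal R_{\rm quad}(b)\asymp nN^{-4/9}$$

Here (2.2) does as well, up to a constant, as if the noise were observed directly. When $N^{4/9}\le n=o(N^{1/2})$ its maximum risk tends to zero, and that of every quadratic estimator does not.

### (b) An unknown Lipschitz constant

By Theorem 3.5, ignorance of $b$ costs only a constant factor when $n\ge\log N$. The order of this threshold cannot be lowered. The obstruction is the one found for quadratic functionals by Efromovich & Low (1996).

**Theorem 5.2.** *Let $\Phi$ satisfy C.2, and let $n=o(\log N)$ as $N\to\infty$. No sequence of estimators has operator norm risk over $\mathcal P(b)$ within a fixed multiple of $\mathcal R(b)$ for all $b\ge0$.*

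*Proof.* Suppose that $\hat\Sigma$ is such a sequence. Put $\lambda=N^{-1/8}$ and $\mathcal A=\{|\hat\Sigma_{11}-1|>\lambda/2\}$. Let $Q$ be the law of the data for $f=0$ and standard Gaussian noise. The risk under $Q$ is $\mathcal O(\sqrt{n/N})$, so $Q(\mathcal A)\le N^{-1/4}$ for large $N$.

Let $P$ be the law of the data for $f=\sqrt\lambda F(\cdot/h)e_1$ and Gaussian noise with covariance $I-\lambda e_1e_1^T$, where $\lambda^2N^2h^m=c\log N$. By (4.2), $\mathrm{KL}(P\|Q)\le\frac1{16}\log N$ if $c$ is small. Then (4.3) gives $P(\mathcal A)\le1/2$ for large $N$, so the maximum risk for $b^2=9\lambda/h^2$ is at least $\lambda/4$. However, (1.7) and Corollary 4.5 give

$$\mathcal R(b)\le C\sqrt{n/N}+C\lambda(n/\log N)^{2/(m+4)}=o(\lambda)$$

which is a contradiction. $\square$

## 6. Conclusion

For a Lipschitz regression function, a bounded sampling density and sub-Gaussian noise, the residual covariance can be estimated with risk of order $\psi(b^2)$ in every unitarily invariant norm, and no better. The sorted sequence of difference estimates contains enough information to reach this limit. With many responses, however, no member of the sequence fixed in advance reaches it in general, and the number of pairs should be allowed to vary with the direction.

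We have not sought sharp constants, and the estimator requires a bound on the scale of the noise. Whether the same rates hold under a fourth moment condition alone remains open, as does the corresponding question for higher moments of a vector response.
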